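# What Bucket Stability Buys: The Optimal Error Exponent of a Sketch Bucket on I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many sketches for heavy hitter detection keep one key per bucket and use a replacement rule to decide when to give it up. Stable-Sketch added to the usual item counter a *stability* counter that outlives replacements. We determine how much any such counter can help. We study one bucket that receives $N$ i.i.d. items and compares keys only for equality. It may record anything about its current item, but only one of $s$ stability values survives a replacement. Suppose that the top item has odds between $2^{-r}$ and $1/2$, at least twice those of any other item. For fixed $r\ge2$ and $s\ge1$, we prove that the least worst-case expected time spent without the top item is

$$N^{(r-1)/(r+s-1)}$$

up to polylogarithmic factors. The same holds for the expected counting error of a bucket that never overestimates. The lower bound covers every randomized rule in this model, and a two-counter rule tuned to $N$ and $r$ attains it. Tuning is essential. A rule that does not know $N$ and never overestimates can achieve error $O(N/\log N)$, but it cannot achieve $O(N/\log^{1+\gamma}N)$ on the whole class for any $\gamma>0$, however many stability values it has.

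## KEYWORDS

sketch, data stream, bucket stability, heavy items, lower bound

## 1 INTRODUCTION

Traffic monitors must find frequent items in streams that are far too large to store. A common solution hashes items into buckets, each holding one candidate key and a few counters. When a different item arrives, a replacement rule chooses between the candidate and the newcomer. The accuracy of the sketch rests on this rule.

In majority voting [2], MV-Sketch [3] and HeavyKeeper [4], the choice depends on a counter that belongs to the candidate and restarts when the candidate leaves. Stable-Sketch [1] also consults a counter that belongs to the bucket, and reports better accuracy on real traces. This raises the question of how much a bucket can gain by remembering something about its former occupants.

### 1.1 Motivation

Three issues remain after the analysis in [1].

(i) **Retention:** Its error bound is logarithmic in the item's frequency, but assumes that a heavy item stays once admitted. A rule that protects heavy items may also protect the wrong item, and an unconditional bound must pay for this.

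(ii) **The value of stability:** Experiments compare particular rules. They cannot show whether a better use of the item counter alone would do as well, or how large the stability counter needs to be.

(iii) **Configuration:** Stable-Sketch is designed to work without tuning. What this costs in accuracy is not established.

### 1.2 Contributions

We resolve these issues for a single bucket with equality tests on i.i.d. streams. We measure *absence*, the expected time spent without the top item, and *error*, the expected shortfall in its estimated frequency. Table 1 lists the results.

**Table 1: Worst-case bounds when the top item has odds in $[2^{-r},1/2]$, at least twice those of any other item. Errors refer to rules that never overestimate. The first row holds for fixed $r,s$, up to polylogarithmic factors. The last row uses a different rule for each column.**

| Rule | Absence | Error |
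|---|---|---|
| Tuned to $N$, with $s$ stability values | $N^{(r-1)/(r+s-1)}$ | $N^{(r-1)/(r+s-1)}$ |
| Parameter-free, finitely many values | $\Omega((N/\ln N)^{1-1/r})$ | never $O(N/\log^{1+\gamma}N)$ |
| Parameter-free, unboundedly many values | polylogarithmic | $O(N/\log N)$, never $O(N/\log^{1+\gamma}N)$ |

The main result is the **exact exponent** in the first row. Without stability ($s=1$) it equals $1-1/r$, no matter how much is recorded about the current item. Each additional value lowers it. For fixed $r$, polylogarithmic error becomes possible exactly when $s=\Omega(\log N/\log\log N)$, so about $\log\log N$ bits of stability are necessary and sufficient.

The bounds apply to each bucket of a one-row sketch, or of a sketch whose rows are updated independently, with $N$ the number of arrivals at that bucket. They do not cover rules that compare several buckets, as Stable-Sketch does when it has more than one row. The results are asymptotic, and we report no experiments.

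## 2 PROBLEM STATEMENT

Symbols are collected in Appendix A. We write $\log$ for the base-2 logarithm.

**Data Stream:** Items arrive independently from a distribution $P$ on a countable set, with a unique most likely item $f^*$, the *top item*. The *odds* of $f$ are $P(f)/(1-P(f))$. For an integer $r\ge2$, the class $\mathcal D_r$ consists of the distributions in which $f^*$ has odds in $[2^{-r},1/2]$ and every other item has at most half the odds of $f^*$.

**Replacement Rule:** The bucket holds one key, the *resident*, and admits the first arrival. For each later arrival, the rule learns only whether it equals the resident (a *hit*) or not (a *miss*). On a miss, it may replace the resident with the arriving item. The time an item spends as resident between two replacements is a *tenure*.

During a tenure, the rule may toss coins and keep an unlimited record. At a replacement, it chooses one of $s$ *stability values* and forgets everything else. The initial stability value is fixed. There is no separate clock. The replacement rules of [2–4] have $s=1$, and a one-row Stable-Sketch has unboundedly many values.

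**Absence and Error:** The absence $A_N(P)$ is the expected number of times $t\le N$ at which the resident after arrival $t$ is not $f^*$. Let $V(f)$ be the frequency of $f$ among the first $N$ arrivals. The rule outputs an estimate $\hat V(f)$, which is zero for non-residents. It *never overestimates* if $\hat V(f)\le V(f)$ holds with probability one for every stream, at every time. The error of such a rule is $E_N(P)=\mathbb E[V(f^*)-\hat V(f^*)]$.

**Tuning:** A *tuned* rule may depend on $N$, $r$ and $s$. A *parameter-free* rule is a single rule used for all $N$.

Throughout,

$$\alpha=\frac{r-1}{r+s-1}.$$

## 3 COOLING-BUCKET DESIGN

We first describe the rule that attains the exponent $\alpha$. We call it Cooling-Bucket.

### 3.1 Rationale

A one-row Stable-Sketch increments both $V$ and $S$ on a hit, and decrements $V$ on a miss with probability $1/(VS+1)$. Suppose that the first resident has probability $p$. The chance that it is never decremented is

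$$\prod_{v\ge1}\frac{p}{p+(1-p)/(v^2+1)}>0 .$$

Its absence and error are therefore $\Theta(N)$ for every $P$ with at least two items.

Cooling-Bucket keeps the two counters and the probabilistic decay. However, it raises $S$ after *replacements*. Many failed tenures suggest that the bucket is too demanding, so it lowers its decay probability.

The exponent comes from a balance. Suppose that a resident is kept for good once its counter has climbed $\lambda$ steps. While decay dominates, a factor of two in odds changes the chance of this climb by about $2^\lambda$. Keeping a wrong item thus costs about $N2^{-\lambda}$. On the other hand, each stability value must serve $(r-1)/s$ doublings of the odds, which takes about $2^{\lambda(r-1)/s}$ attempts. Equating the two costs gives $N^\alpha$.

### 3.2 Data Structure

The bucket has a key $K$, a counter $V$, and a stability value $S\in\{0,\dots,s-1\}$, initially 0. Its constants are

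$$d=\frac{r-1}{s},\qquad \lambda=\lceil(1-\alpha)\log N\rceil,\qquad L=\lambda+1,\qquad R=2^{d\lambda},\qquad \varepsilon=\frac1{2^{r+2}LR}.$$

At stability $\sigma$, the decay probability is $a_\sigma=2^{-1-\sigma d}$.

### 3.3 Basic Operations

*3.3.1 Update.* Algorithm 1 handles an arrival. Once $V$ reaches $L$, it never decreases again, and we say that the resident is *locked*.

**Algorithm 1: Update for an arriving item $f$**

```
if the bucket is empty:  K ← f;  V ← 1
else if f = K:           V ← V + 1
else if V < L:
    with probability a_S:  V ← V − 1
    if V = 0:
        K ← f;  V ← 1
        with probability ε:  S ← min(S + 1, s − 1)
```

*3.3.2 Query.* The estimate is $V$ for the item $K$, and zero for all other items.

## 4 MATHEMATICAL ANALYSIS

We first relate error to absence. We then bound both for Cooling-Bucket, prove the matching lower bound, and treat parameter-free rules.

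### 4.1 No Over-estimation Error

THEOREM 4.1. *Cooling-Bucket never overestimates. Any rule that never overestimates counts at most the resident's arrivals in its current tenure, and satisfies $E_N(P)\ge P(f^*)A_N(P)-2$.*

PROOF. See Appendix B.1. □

### 4.2 Error Bound of Cooling-Bucket

THEOREM 4.2. *For all $r\ge2$, $s\ge1$, $N\ge3$ and $P\in\mathcal D_r$, both the absence and the error of Cooling-Bucket are $O(8^r s\,N^\alpha\log^2N)$, with an absolute implied constant.*

PROOF. See Appendix B.2. □

### 4.3 Lower Bound for All Rules

THEOREM 4.3. *Let $r\ge2$, $s\ge1$ and $N\ge3$. For every rule with $s$ stability values, tuned or not, some $P\in\mathcal D_r$ has*

$$A_N(P)\ \ge\ \frac{(N/\ln N)^{\alpha}}{60\cdot5^{\min(r,s)}} .$$

PROOF. See Appendix B.3. □

The proof uses $r$ distributions, each of which adds a new top item to the previous one. To each we attach the total weight of the spanning forests of a Markov chain on tenures. If the absence is at most $M$, this weight starts at roughly $M^{-s}$ or more, and grows by a factor of roughly $N/M$ with each new item. It can never exceed 1.

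COROLLARY 4.4. *Fix $r\ge2$ and consider tuned rules in the worst case over $\mathcal D_r$. For fixed $s$, the optimal absence is $N^\alpha$ up to polylogarithmic factors. So is the optimal error among rules that never overestimate. If $s$ may grow with $N$, each quantity can be made polylogarithmic if and only if $s=\Omega(\log N/\log\log N)$.*

PROOF. Combine Theorems 4.1–4.3, using $P(f^*)\ge1/(2^r+1)$. A polylogarithmic bound forces $\alpha=O(\log\log N/\log N)$. For the converse, run Cooling-Bucket with $\min(s,\lceil\log N\rceil)$ stability values. □

### 4.4 Parameter-Free Rules

Without tuning, a bounded stability counter cannot beat the exponent for $s=1$.

THEOREM 4.5. *(a) For every $r\ge2$ and every parameter-free rule with finitely many stability values, $\sup_{P\in\mathcal D_r}A_N(P)=\Omega((N/\ln N)^{1-1/r})$. The constant may depend on $r$ and the rule.*

*(b) Some parameter-free rule with unboundedly many values has $A_N(P)=O(\log^{11}N)$ for every $P$ with a unique top item. The constant depends on $P$.*

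PROOF. See Appendices B.4 and B.5. □

For the counting error, even unlimited stability leaves a nearly linear loss.

THEOREM 4.6. *(a) There are $P_1,P_2\in\mathcal D_2$ such that every parameter-free rule that never overestimates, with any number of stability values, satisfies*

$$\sum_{j\ge1}2^{-j}E_{2^j}(P_1)=\infty\qquad\text{or}\qquad E_N(P_2)=\Omega(N).$$

*In particular, for no $\gamma>0$ is its error $O(N/\log^{1+\gamma}N)$ on both distributions.*

*(b) Some parameter-free rule with unboundedly many values never overestimates and has $E_N(P)=O(N/\log N)$ for every $P$ with a unique top item. The constant depends on $P$.*

PROOF. See Appendices B.4 and B.5. □

Thus no parameter-free bucket can both avoid overestimation and have logarithmic error unconditionally. An assumption such as the one in [1] is unavoidable for a single bucket.

## 5 RELATED WORK

**Heavy Item Detection:** Demaine, López-Ortiz and Munro [5] studied counter algorithms with equality tests, including on stochastic streams. RAP [6] uses randomized admission and is analysed on i.i.d. streams. Ben Mazziane, Kumar and Marfoq [7] characterize the limiting behaviour of Elastic Sketch buckets on stationary streams and tune its eviction threshold. Probabilistic decay appears in HeavyKeeper [4], and the stability counter is due to [1]. We know of no earlier bound, over all replacement rules, in terms of the state that survives a replacement.

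**Learning with Finite Memory:** Hellman and Cover [8] found the optimal error of finite-state hypothesis tests, and treated two-armed bandits in [9]. Leighton and Rivest [10] used the Markov chain tree theorem to prove lower bounds for finite-state estimators, and our use of forests follows that idea. These works bound the entire memory. Here memory is unlimited except at replacements, and the loss is a power of $N$. Comparing forest weights along nested distributions is, to our knowledge, new.

Cooling-Bucket combines known ingredients: a random-walk counter as in Tsetlin's automata [11], a cooling schedule as in simulated annealing [12], and probabilistic increments as in Morris's counter [13].

**Bandits:** A bucket resembles a bandit player who draws arms from a reservoir and cannot recall a discarded arm. Liau et al. [14] obtain logarithmic regret with a constant number of words, and de Heide et al. [15] study reservoirs with many optimal arms. In both settings, statistics survive a change of arm. The rules in Theorems 4.5(b) and 4.6(b) use the standard explore-then-commit method from this literature.

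## 6 CONCLUSIONS

For a one-key bucket with equality tests on streams from $\mathcal D_r$, a stability counter with $s$ values gives the optimal exponent $(r-1)/(r+s-1)$. Two counters and a tuned decay probability attain it. Without tuning, a bucket that never overestimates has nearly linear error for some distribution and infinitely many $N$. The polylogarithmic gap in Corollary 4.4 remains open, as does the corresponding theory for rules that compare several buckets.

# A DEFINITION OF SYMBOLS

**Table 2: Main symbols.**

| Symbol | Definition |
|---|---|
| $N$ | number of arrivals at the bucket |
| $P$, $f^*$ | item distribution and its top item |
| $\mathcal D_r$ | top odds in $[2^{-r},1/2]$, all other odds at most half as large |
| $s$ | number of stability values |
| $\alpha$ | $(r-1)/(r+s-1)$ |
| $A_N$, $E_N$ | absence and error |

# B MATHEMATICAL ANALYSIS

## B.1 No Over-estimation Error

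In Algorithm 1, $V$ starts at 1 on admission and increases only on hits. Hence it never overestimates.

Now take any rule that never overestimates, and any finite history of hits, misses and replacements that has positive probability. Build a stream in which each hit is the current resident and each miss is a brand-new item. The same history has positive probability on this stream, with the same conditional distribution of the estimate. Here the resident has no arrivals before its current tenure. The estimate is therefore at most its number of arrivals in that tenure.

It follows that every arrival of $f^*$ that is a miss goes uncounted, except possibly the one that starts the final tenure. The expected number of such arrivals is $P(f^*)A_{N-1}\ge P(f^*)(A_N-1)$. This gives $E_N\ge P(f^*)A_N-2$. □

## B.2 Error Bound of Cooling-Bucket

Let the stream continue forever. Put $p=P(f^*)$ and $C=2^{r+2}$, so that $2+2/p\le C$ and $1/\varepsilon=CLR$. Write the odds of $f^*$ as $2^{-1-yd}$. Since $P\in\mathcal D_r$, we have $0\le y\le s$.

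**One tenure.** Consider a resident with odds $\omega$ at stability $\sigma$. Until it is locked or replaced, $V$ performs a random walk whose up and down probabilities have ratio $x=\omega/a_\sigma$. By the gambler's ruin formula, it locks with probability

$$\varphi(x)=\Big(\sum_{i=0}^{\lambda}x^{-i}\Big)^{-1},\qquad\text{so}\qquad \frac{\min(1,x)^\lambda}{L}\le\varphi(x)\le x^\lambda .$$

For $f^*$ we have $x^\lambda=R^{\sigma-y}$. Therefore:

- $f^*$ locks with probability $\varphi_\sigma\ge R^{-\max(y-\sigma,0)}/L$;
- any other item locks with probability at most $2^{-\lambda}R^{\sigma-y}$.

Ignore arrivals that leave $V$ unchanged, and let $u=x/(1+x)$. A walk with up probability $u$, started at 1 and killed at 0, visits each $v\ge1$ an expected $\min(1,x)^{v-1}/\max(u,1-u)\le2$ times. Each arrival moves $V$ with probability at least $a_\sigma\ge2^{-r}$. So a tenure locks or ends within $2^{r+1}L$ arrivals in expectation.

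**The number of tenures.** Let $\rho_\sigma$ be the probability that stability $\sigma$ is reached. Let $n_\sigma$ be the expected number of tenures at stability $\sigma$, and $h_\sigma$ the expected number of those that belong to $f^*$. At most one tenure locks, so $h_\sigma\varphi_\sigma\le\rho_\sigma$.

When another item is replaced, the newcomer is $f^*$ with probability at least $p$. Independently, $S$ stays unchanged with probability at least $1/2$. Thus the expected number of other items' tenures at stability $\sigma$ is at most $\rho_\sigma+2h_\sigma/p$. Adding $h_\sigma$ gives

$$n_\sigma\le\frac{C\rho_\sigma}{\varphi_\sigma}\le CL\,\rho_\sigma R^{\max(y-\sigma,0)}. \tag{1}$$

For $\sigma<s-1$, the probability $\rho_{\sigma+1}$ equals $\varepsilon$ times the expected number of replacements made at stability $\sigma$. This has two consequences:

$$n_\sigma\le 1/\varepsilon+1,\qquad \rho_{\sigma+1}\le\varepsilon n_\sigma\le\rho_\sigma R^{\max(y-\sigma,0)-1}.$$

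By induction, the second inequality gives $\rho_\sigma\le\min(1,R^{y-\sigma})$. Substituting into (1),

$$n_\sigma\le CL\,R^{y-\sigma}\qquad(0\le\sigma<s). \tag{2}$$

In particular $n_{s-1}\le CLR=1/\varepsilon$. The expected total number of tenures is therefore at most $2s/\varepsilon$.

**Conclusion.** The time $\tau$ at which some item locks satisfies

$$\mathbb E\tau\le1+2^{r+1}L\cdot 2s/\varepsilon=O(4^rsL^2R).$$

By (2), the locked item differs from $f^*$ with probability at most

$$\sum_\sigma n_\sigma2^{-\lambda}R^{\sigma-y}\le sCL2^{-\lambda}.$$

Once $f^*$ locks, it stays and all its later arrivals are counted. So both $A_N$ and $E_N$ are at most $\mathbb E\tau+NsCL2^{-\lambda}$. Finally, $d(1-\alpha)=\alpha$ gives $R\le2^{r-1}N^\alpha$, while $N2^{-\lambda}\le N^\alpha$ and $L=O(\log N)$. □

## B.3 Lower Bound for All Rules

We use the following classical formula.

LEMMA B.1 ([16]). *Consider a finite Markov chain with absorbing states, called sinks, such that some sink is reachable from every state. A* forest *picks one outgoing transition at each non-sink state so that following the picks always leads to a sink. Its weight is the product of the picked probabilities. Let $Z$ be the total weight of all forests. The chain started at $v$ is absorbed at sink $z$ with probability $Z_{v\to z}/Z$, where $Z_{v\to z}$ is the total weight of the forests that lead from $v$ to $z$.*

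Note that $Z\le1$, because all possible ways of picking transitions have total weight 1.

**Step 1: The distributions.** For $1\le i\le r$, let $q_i=1/(1+2^{r+1-i})$, which has odds $2^{i-r-1}$. Let $q_0=1/\big(100\prod_{i=1}^r(1+2^i)\big)$.

For $1\le j\le r$, the distribution $P_j$ has one item of each probability $q_1,\dots,q_j$. The remaining mass $m_j=1-\sum_{i=1}^jq_i$ is a multiple of $q_0$, and we split it into items of probability $q_0$. An item of probability $q_i$ has *type* $i$.

Each $P_j$ lies in $\mathcal D_r$, and its top item has type $j$. Since $\sum_{i\ge1}1/(1+2^i)<0.77$, we have $m_j-q_0>1/5$.

The rule does not see the identity of a miss. So, when a resident of type $i$ is replaced under $P_j$, the newcomer has type $i'\le j$ with probability

$$\pi_j(i,i')=\frac1{1-q_i}\begin{cases}m_j-q_0\mathbf 1[i=0],&i'=0,\\ q_{i'}\mathbf 1[i'\ne i],&i'\ge1,\end{cases}$$

independently of the rule's history.

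From now on, condition on the first item having type 0. This event has probability more than $1/5$. Let $M$ be the largest conditional absence over $P_1,\dots,P_r$, and note that $M\ge1$. Some $P_j$ has unconditional absence at least $M/5$, so it suffices to bound $M$.

**Step 2: A chain on tenures.** Put $\theta=(\ln N)/N$ and $\eta=1/(12M)$. Let the stream continue forever. If the rule is undefined after time $N$, extend it arbitrarily to longer tenures. We add two independent ways to end the experiment:

- after each arrival, *stop* with probability $\theta$;
- at each replacement, *abort* with probability $\eta$.

Consider a tenure of type $i$ that starts with stability $\sigma$. Let $k_i(\sigma)$ be the probability that it is stopped. Let $b_i(\sigma,\sigma')$ be the probability that it instead ends in a replacement with new stability $\sigma'$. These probabilities sum to 1. They do not depend on $j$, because the rule sees only independent hits of probability $q_i$.

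Under $P_j$, the successive tenures form a Markov chain, which we call chain $j$. Its non-sink states are the pairs $(\sigma,i)$ with $0\le i\le j$. From $(\sigma,i)$ it moves

- to the sink $\mathrm{stop}_i$ with probability $k_i(\sigma)$;
- to the sink $\mathrm{abort}$ with probability $\eta(1-k_i(\sigma))$;
- to $(\sigma',i')$ with probability $(1-\eta)\,b_i(\sigma,\sigma')\,\pi_j(i,i')$.

Every state moves to a sink with probability at least $\eta$. The start state $v_0$ consists of the initial stability and type 0. Let $Z_j$ be the total forest weight of chain $j$.

**Step 3: Absorption probabilities.** The stop coin first succeeds at any given time with probability at most $\theta$. It has not succeeded by time $N$ with probability $(1-\theta)^N\le1/N$. It is independent of the run, so chain $j$ satisfies

$$\Pr[\text{absorbed at }\mathrm{stop}_i\text{ for some }i<j]\le\theta M+1/N\le2\theta M. \tag{3}$$

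Of two consecutive residents, at least one is not the top item, and each such tenure adds at least 1 to the absence. So the expected number of replacements by time $N$ is at most $2M$. Hence

$$\Pr[\text{absorbed at a stop sink}]\ge1-1/N-2\eta M\ge1/2. \tag{4}$$

**Step 4: Each new top item increases the forest weight.** Let $2\le j\le r$, and put

$$\kappa_j=\frac{m_j-q_0}{m_{j-1}-q_0}\le1 .$$

Every transition of chain $j-1$ is also a transition of chain $j$. Its probability is unchanged unless it enters a state of type 0, in which case it is multiplied by at least $\kappa_j$.

Take the forests of chain $j-1$ that lead from $v_0$ to a stop sink. By (4) and Lemma B.1, they have total weight at least $Z_{j-1}/2$. Each has $sj\le sr$ transitions, so with the probabilities of chain $j$ they weigh at least $\kappa_j^{sr}Z_{j-1}/2$.

Extend each of them by letting every state of type $j$ pick an arbitrary outgoing transition. There is only one item of type $j$, so these picks never lead to type $j$. Every extension is therefore a forest of chain $j$. Summing over the new picks multiplies the weight by exactly 1.

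All these forests lead from $v_0$ to a sink $\mathrm{stop}_i$ with $i<j$. By (3) and Lemma B.1,

$$2\theta M\,Z_j\ \ge\ \kappa_j^{sr}Z_{j-1}/2 .$$

The product $\prod_{j=2}^r\kappa_j$ telescopes and is at least $1/5$. Consequently,

$$1\ \ge\ Z_r\ \ge\ 5^{-sr}(4\theta M)^{-(r-1)}Z_1. \tag{5}$$

**Step 5: The initial weight.** In chain 1, let each of the $s$ states of type 0 pick a transition to a sink. Let each state of type 1 pick any transition, which must lead to type 0 or to a sink. Every such choice is a forest, so

$$Z_1\ge\eta^s=(12M)^{-s}.$$

Substituting into (5) gives

$$M^{r+s-1}\ \ge\ 5^{-sr}\,12^{-s}\,4^{-(r-1)}\,(N/\ln N)^{r-1}.$$

Since $sr/(r+s-1)\le\min(r,s)$, we obtain $M\ge5^{-\min(r,s)}(N/\ln N)^\alpha/12$. Dividing by 5 proves Theorem 4.3. □

## B.4 Lower Bounds for Parameter-Free Rules

**Proof of Theorem 4.5(a).** In this proof, $c$ denotes positive constants that do not depend on $N$.

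Draw an arc $\sigma\to\sigma'$ if some finite history of hits and misses ends a tenure begun at $\sigma$, with new stability $\sigma'$, with positive probability. Every such history is possible for a resident of type 0. The graph is finite, so it has a strongly connected component $\mathcal C$ that is reachable from the initial value and has no outgoing arcs.

There are therefore a fixed time $t_0$ and a value $\sigma^*\in\mathcal C$ with the following property. Under each $P_j$, with probability at least $c$, a tenure in state $(\sigma^*,0)$ begins at time $t_0$. Apply Steps 1–4 of Appendix B.3 to the rule started in that state, with stability set $\mathcal C$ and horizon $N-t_0+1$.

Step 5 now improves. Fix a spanning tree of $\mathcal C$ directed towards $\sigma^*$. For each tree arc $\sigma\to\sigma'$, the transition $(\sigma,0)\to(\sigma',0)$ has probability at least $c$. Indeed, it can be made through a fixed finite history, and $\theta,\eta\le1/2$. Pick these transitions, let $(\sigma^*,0)$ pick a sink, and let the states of type 1 pick freely. This gives $Z_1\ge c\eta$. Then (5) yields $M^r\ge c(N/\ln N)^{r-1}$. □

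**Proof of Theorem 4.6(a).** Take $P_1,P_2$ from Step 1 with $r=2$, and suppose that the series converges.

Work first under $P_1$. Let $B_j$ be the event that a replacement occurs at a time in $(2^j,2^{j+1}]$. On $B_j$, by Theorem 4.1, the estimate at time $2^{j+1}$ counts none of the first $2^j$ arrivals. By Hoeffding's inequality, these include at least $q_12^{j-1}$ copies of the top item, except with probability $e^{-\Omega(2^j)}$. The shortfall is never negative, so

$$\Pr[B_j]\le\frac{E_{2^{j+1}}(P_1)}{q_12^{j-1}}+e^{-\Omega(2^j)} .$$

This is summable. By the Borel–Cantelli lemma, there are almost surely finitely many replacements. Hence some finite list of types $i_1,\dots,i_n\in\{0,1\}$ is, with positive probability, the complete list of residents.

Under $P_j$, the probability of this list is a product of three factors:

- the probability of the first type;
- the product $\prod_{l<n}\pi_j(i_l,i_{l+1})$;
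- the probability, given these types, that the rule makes exactly $n-1$ replacements.

The last factor does not depend on $j$, because the rule sees only hits and misses. The first two are positive for $j=2$ whenever they are positive for $j=1$.

So, with positive probability under $P_2$, the top item is never admitted. Its frequency is $(q_2+o(1))N$ almost surely, and Fatou's lemma gives $E_N(P_2)=\Omega(N)$. □

## B.5 Upper Bounds for Parameter-Free Rules

With unboundedly many stability values, a rule can carry a clock and any other finite data across replacements.

Define a procedure Select$(n)$ as follows. A *trial* makes the next arrival the resident, keeping the current one if the arrival is a hit. It then measures the fraction of hits among the following $n^4$ arrivals. Run $n$ trials, and let $\beta$ be the largest fraction seen. Then run up to $n$ more trials, stopping at the first whose fraction is at least $\beta-2/n$. Keep the final resident. The procedure uses at most $4n^5$ arrivals.

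The tested items are independent draws from $P$. Let $\Delta>0$ be the gap between the two largest probabilities, and suppose that $n>4/\Delta$. The procedure ends with $f^*$ whenever both groups of $n$ draws contain $f^*$ and every measured fraction is within $1/n$ of its mean. By Hoeffding's inequality, it fails with probability at most

$$2(1-P(f^*))^n+4ne^{-2n^2}=e^{-\Omega(n)} .$$

For $j\ge64$, a *call at scale $j$* runs Select$(j^2)$ after time $2^j$. It takes at most $4j^{10}\le2^j$ arrivals and fails with probability $e^{-\Omega(j^2)}$. Between calls, the resident is kept. The estimate is its number of arrivals in the current tenure, so it never overestimates.

**Proof of Theorem 4.5(b).** Make a call at every scale $j\ge64$. Then

$$A_N\le O(1)+\sum_{j\le\log N}\big(4j^{10}+2^je^{-\Omega(j^2)}\big)=O(\log^{11}N).\qquad\square$$

**Proof of Theorem 4.6(b).** For each $i\ge6$, make one call, at a scale chosen uniformly from $\{2^i+1,\dots,2^{i+1}\}$. Scale $j$ is then used with probability at most $2/j$.

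Let $J=\lfloor\log N\rfloor$ be large, and let $j^*$ be the largest used scale that is at most $J$. We always have $j^*\ge J/4$. If the call at scale $j^*$ succeeds or is still running, the shortfall is at most $2^{j^*+1}$. Therefore

$$E_N\le\sum_{j\le J}\frac2j\,2^{j+1}+Ne^{-\Omega(J^2)}=O(N/\log N).\qquad\square$$
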